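# Bounds on the Number of Rounds of Lift-and-Project Cuts for Integer Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of rounds of cuts from single-variable disjunctions needed to prove that an equality knapsack in $n$ general integer variables is infeasible. If the coefficients have gcd 1 and are at most $A$, then $2nA^3$ rounds suffice. For fixed $n\ge3$ and large $A$, we prove that certain decomposable knapsacks need $\Omega(A^{3-40/\sqrt n})$ rounds at their Frobenius number. Hence 3 is the smallest exponent that is valid in all dimensions.

**Keywords:** integer programming, knapsack problem, lift-and-project rank, Frobenius number.

## 1 Introduction

The disjunction $x_i\le k\ \vee\ x_i\ge k+1$ can be used either for branching or for generating cutting planes. Branching is known to perform badly on the decomposable knapsacks of Aardal and Lenstra [1], whose coefficients have the form $a_i=p_iM+r_i$. Krishnamoorthy [11] derived a lower bound of order $M^{n-1}$ on the number of branch-and-bound (B&B) nodes when the right-hand side is the Frobenius number. Krishnamoorthy and Pataki [12] showed that knapsacks of this kind are easy for branching on a suitable hyperplane. The analysis in [11] leaves open how to account for cutting planes. We ask how many *rounds* of cuts are needed if the same disjunctions are used only for cutting.

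These cuts are the lift-and-project cuts of Balas, Ceria and Cornuéjols [3], and $n$ rounds of them suffice for 0–1 programs. Less is known for general integer variables. Owen and Mehrotra [13] proved that the rounds converge to the integer hull of a polytope, though possibly only in the limit. Basu et al. [4, Theorem 2.9] gave tetrahedra of height $h$ for which a proof of optimality needs $\Omega(h)$ such cuts. For Chvátal–Gomory cuts, by contrast, the number of rounds needed to prove infeasibility is bounded in terms of $n$ alone [6]. We know of no earlier polynomial upper bound, or superlinear lower bound, in terms of the coefficients, on the number of lift-and-project rounds for infeasible integer knapsacks.

In this paper, we show that this number is at most cubic in the largest coefficient, and that the worst-case exponent tends to 3 as $n$ grows. For a family of decomposable knapsacks with fixed $n$, and for a range of right-hand sides congruent to $-j$ modulo $M$, we determine it to be $M^3/j$ up to a factor $O(M^{40/\sqrt n})$. The Frobenius number has $j=1$. We also prove a nearly quadratic lower bound for every infeasible knapsack with $n\ge3$.

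The upper bound uses the squared norm as a potential. This idea appears in the games of Spencer [14] and of Kohn and Serfaty [10], and in the bound of Dillon and Varadarajan [8] on the number of convex layers of a grid. The main work is the nearly cubic lower bound. We show that the boundary of the relaxation slows down whenever it passes close to an integer point, and that few of these delays can overlap in time. As in the work of Har-Peled and Lidický [9] on grid peeling, the latter step rests on a bound for the number of vertices of a lattice polytope.

We first describe the cutting procedure precisely.

## 2 Rounds of lift-and-project cuts

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. For a compact convex set $K\subseteq\mathbb R^n$, let
$$S_i(K)=\operatorname{conv}\{x\in K\mid x_i\in\mathbb Z\},\qquad K'=S_1(K)\cap\dots\cap S_n(K).$$
A *lift-and-project cut* on $x_i$ is an inequality valid for both $K\cap\{x_i\le k\}$ and $K\cap\{x_i\ge k+1\}$, for some integer $k$. Adding all cuts on $x_i$ gives $S_i(K)$. We call the passage from $K$ to $S_i(K)$ a *step*, and the passage from $K$ to $K'$ a *round*.

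The *rank* $\rho(K)$ is the number of rounds after which $K$ becomes empty. It is a lower bound on the number of cuts in any proof of infeasibility by these cuts alone, however they are selected.

Steps and rounds preserve inclusions, and $S_n(\cdots S_1(K))\subseteq K'\subseteq S_i(K)$. Hence the least number $T$ of steps that can make $K$ empty satisfies
$$\rho(K)\le T\le n\,\rho(K).\tag{1}$$

## 3 Cuts for an infeasible knapsack problem

Let $a=(a_1,\dots,a_n)$ consist of positive integers with gcd 1, let $a_0$ be a positive integer, and let
$$P=\{x\in\mathbb R^n\mid ax=a_0,\ x\ge0\}.$$
We assume that $P$ is *integer-infeasible*, that is, $P\cap\mathbb Z^n=\emptyset$. The largest such $a_0$ is the Frobenius number $F(a)$, and $F(a)\le a_{\min}a_{\max}-a_{\min}-a_{\max}$ [5]. Let $\delta$ be the distance from $P$ to $\mathbb Z^n$ in the maximum norm.

**Theorem 3.1.** *The following statements hold.*

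1. *We have $\delta\ge1/(a_1+\dots+a_n)$, and*
$$\rho(P)\le1+\frac2\delta\left(\frac{a_0}{a_{\min}}\right)^2\le2n\,a_{\max}^3.\tag{2}$$
2. *If $n\ge3$ and $R=a_0/(3a_{\max})\ge2$, then $\rho(P)\ge cR^2/\log R$ for an absolute constant $c>0$.*

**Proof of Statement 1:** Rounding $x\in P$ to a nearest integer vector gives some $z\ge0$. Thus $az\ne a_0$, and $1\le|a(x-z)|\le(a_1+\dots+a_n)\|x-z\|$. This proves the bound on $\delta$.

Let $K\subseteq P$ and $x\in K'$. Some coordinate has the form $x_i=k+\phi$ with $k\in\mathbb Z$ and $\delta\le\phi\le1-\delta$. Since $x\in S_i(K)$, it is the mean of a random point $Y\in K$ with $Y_i\in\mathbb Z$. The inequality $(Y_i-k)(Y_i-k-1)\ge0$ gives $\operatorname{Var}Y_i\ge\phi(1-\phi)\ge\delta/2$, so
$$\max_{y\in K}|y|^2\ge\mathbb E|Y|^2\ge|x|^2+\delta/2.$$
Each round that leaves a nonempty set therefore lowers the largest squared norm by at least $\delta/2$. Initially the largest norm is $a_0/a_{\min}\le a_{\max}-1$, and (2) follows. □

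For the second statement we use a planar lemma.

**Lemma 3.2.** *Let $G_1,G_2,G_3\subset\mathbb R$ be two-sided infinite arithmetic progressions with differences at most 1, and define $S_i$ using the condition $u_i\in G_i$ in place of integrality. For $R\ge2$, the hexagon $\{u\in[-R,R]^3\mid u_1+u_2+u_3=0\}$ has rank at least $cR^2/\log R$.*

**Proof:** We may assume that $R$ is large and, by passing to subprogressions, that the differences lie in $[1/2,1]$. All points below lie in the plane $u_1+u_2+u_3=0$. Put
$$\lambda=\frac{8\log R}{R},\qquad\Phi(u)=\sum_{i=1}^3\left(e^{\lambda u_i}+e^{-\lambda u_i}\right).$$
Call $u$ *anchored* if $u_i\in G_i$ for some $i$ with $|u_i|\ge\|u\|-1/\lambda$. Let $E(b)$ be the convex hull of the anchored points with $\Phi\le b$. We claim that, for an absolute constant $C$,
$$E(b)\subseteq E\big((1+C\lambda^2)b\big)'\qquad\text{whenever } b\ge b_0:=6e^{\lambda(R/2+1)}.\tag{3}$$

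Choose $g_i^\pm\in G_i$ with $\pm g_i^\pm\in[R/2,R/2+1]$. The boundary points of the polygon $\{g_i^-\le u_i\le g_i^+,\ i=1,2,3\}$ are anchored and have $\Phi\le b_0$. So it suffices to check (3) on anchored points $u$ with $\|u\|\ge R/2$. By symmetry, assume $u_1=\|u\|$ and $u_2\le u_3\le0$. Put $\omega=e^{\lambda u_3}\le1$. If $\omega<1/4$, then $|u_3|\le|u_2|<u_1-1/\lambda$, and hence $u_1\in G_1$.

Write $[\xi,\eta]$ for the point $u+(\xi,\eta,-\xi-\eta)$. Suppose that it is within $1/(2\lambda)$ of $u$ and that its first coordinate lies in $G_1$. Then it is anchored, and
$$\frac{\Phi([\xi,\eta])}{\Phi(u)}\le\frac{e^{\lambda\xi}+\omega e^{-\lambda\eta}}{1+\omega}+\lambda^2.\tag{4}$$
The fraction on the right accounts for the terms $e^{\lambda u_1}$ and $e^{-\lambda u_2}$. Since $|u_3|\le u_1/2$, the other four terms contribute at most $7e^{-\lambda R/4}\le\lambda^2$. In each of the following cases we choose such points with the right side of (4) at most $1+O(\lambda^2)$.

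* If $\omega\ge1/4$, take two points $[\xi,\xi/\omega]$ with $u_1+\xi\in G_1$, one with $1\le\xi\le2$ and one with $-2\le\xi\le-1$. The first-order terms in (4) cancel.
* If $\omega\le10\lambda$, take $[0,\pm1]$.
* If $10\lambda<\omega<1/4$, let $h$ be the difference of $G_1$, and take
$$y^\pm=\left[\pm h,\ \pm\frac h\omega+\frac\lambda{\omega^2}\right],\qquad y^0=\left[0,\ -\frac{\lambda}{\omega(h-\omega)}\right].$$
At $y^\pm$, the inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ gives $\omega e^{-\lambda\eta}\le\omega\mp\lambda h$, while $e^{\lambda\xi}\le1\pm\lambda h+\lambda^2$. At $y^0$ we have $\omega|\eta|\le4\lambda$. Moreover, $(\omega/h)y^\pm+(1-\omega/h)y^0=[\pm\omega,\pm1]$.

In each case, $E((1+C\lambda^2)b)$ contains a segment through $u$ on which the second and third coordinates vary by at least 1 in both directions. The first coordinate either does the same or satisfies $u_1\in G_1$. This proves (3).

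The hexagon contains $E(e^{\lambda R})$, and $E(b_0)\ne\emptyset$. By (3), the hexagon survives $\Omega(\lambda R/\lambda^2)=\Omega(R^2/\log R)$ rounds. □

**Proof of Statement 2:** Set $x_4=\dots=x_n=0$, and apply Lemma 3.2 with $u_i=(a_ix_i-a_0/3)/a_{\max}$ for $i=1,2,3$. □

## 4 A hyperplane close to the integer points

We now show that the factor $1/\delta$ in (2) is needed. For integers $m\ge3$ and $R\ge3$, and for $0<\varepsilon\le1/2$, let
$$Q(m,R,\varepsilon)=\{x\in[-R,R]^m\mid x_1+\dots+x_m=\varepsilon\}.$$
Let $T(m,R,\varepsilon)$ be the least number of steps that can make this set empty, and define
$$\theta(m)=\liminf_{R\to\infty}\ \inf_{0<\varepsilon\le1/2}\ \frac{\log\big(\max\{\varepsilon,1/R\}\,T(m,R,\varepsilon)\big)}{\log R}.$$
Setting variables to zero shows that $T$ and $\theta$ are nondecreasing in $m$. Lemma 3.2 and (1) give, uniformly in $\varepsilon$,
$$T(m,R,\varepsilon)=\Omega(R^2/\log R),\tag{5}$$
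so $\theta(3)\ge1$.

**Theorem 4.1.** *For integers $k\ge15$ and $m\ge k+3$,*
$$\theta(m)\ge\min\left\{\theta(m-k)+\frac1{k^2},\ 2-\frac9k\right\}.\tag{6}$$
*Consequently, $\theta(7k^2)\ge2-9/k$ for all $k\ge15$.*

The proof uses two lemmas. The first limits the speed at which the relaxation can recede from an integer point.

**Lemma 4.2.** *Let $K_0\supseteq\dots\supseteq K_L$ be obtained by $L$ steps. For a set $I$ of indices, put*
$$g_t(x)=\inf\{\|u\|\mid x+u\in K_t,\ u_I=0\}.$$
*Let $z\in\mathbb Z^m$, let $s\ge1$ be an integer, and let $v$ satisfy $|v_i|\ge1$ for all $i\notin I$. Assume that $v$ is integral or $s=1$. If $g_L(z\pm sv)\le D$, where $0<D\le1/2$, then*
$$L\ge\frac{s^2\big(g_L(z)-g_0(z)\big)^2}{128D^3}.$$

**Proof:** Each $g_t$ is convex, and $g_t\le g_{t+1}$. So the functions $H_t(j)=g_t(z+jv)$ are convex on $[-s,s]$, with values in $[0,D]$. We first show that, for integers $|j|<s$,
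$$H_{t+1}(j)-H_t(j)\le2D\big(H_{t+1}(j+1)+H_{t+1}(j-1)-2H_{t+1}(j)\big).\tag{7}$$

Let $K_{t+1}=S_i(K_t)$, and let $w=z+jv$, which is integral. Take $y=w+u\in K_t$ attaining $H_t(j)$. If $i\in I$, then $y\in K_{t+1}$ and the left side of (7) is zero.

Otherwise, take $y^\pm=w\pm v+u^\pm\in K_{t+1}$ attaining $H_{t+1}(j\pm1)$. The numbers $y_i^\pm-w_i$ have opposite signs and absolute values at least $1/2$. Hence for one of the two points, say $y^-$, and some $0\le\mu\le2D$, the point $(y+\mu y^-)/(1+\mu)\in K_t$ has $i$-th coordinate $w_i$. It therefore lies in $K_{t+1}$. By convexity, so does
$$\frac{y+\mu y^-+\mu y^+}{1+2\mu}=w+\frac{u+\mu u^-+\mu u^+}{1+2\mu}.$$
Thus $(1+2\mu)H_{t+1}(j)\le H_t(j)+\mu H_{t+1}(j-1)+\mu H_{t+1}(j+1)$, which gives (7).

Put $\gamma=H_L(0)-H_0(0)$ and $h=\lfloor\gamma s/(8D)\rfloor\le s/8$. By convexity, the differences $H_t(j\pm1)-H_t(j)$ for $|j|\le h$ have absolute value at most $2D/s$. Summing (7) over $|j|\le h$ and over $t$, we obtain
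$$\sum_{|j|\le h}\big(H_L(j)-H_0(j)\big)\le\frac{8D^2L}{s}.$$
Each term on the left is at least $\gamma-4Dh/s\ge\gamma/2$, and there are at least $\gamma s/(8D)$ terms. The lemma follows. □

The second lemma supplies the directions $v$. From here on, implied constants may depend on $m$ and $k$. Let
$$Z=\{z\in\mathbb Z^m\mid\|z\|\le R-1,\ z_1+\dots+z_m=0\},$$
a set of $\Theta(R^{m-1})$ points. Call $v\in\mathbb R^m$ *broad* if $|v_i|<1$ for fewer than $k$ indices $i$.

**Lemma 4.3.** *Let $C\subseteq\mathbb R^m$ be convex, with $m$ and $k$ as in Theorem 4.1.*

1. *Let $1\le s\le R$ be an integer. For all but $O\big(R^{m-1}(s/R)^{2k/(k+1)}\big)$ points $z\in Z\cap C$, there is a broad integral $v$ with $z\pm sv\in C$.*
2. *Let $0<d\le1$. For all but $O(R^{m-1-k}d^{-(k-1)})$ points $z\in Z\cap C$, there is a broad $v$ such that both points $z\pm v$ are within distance $d$ of $C$.*

**Proof:** Let $V$ consist of the vectors with coordinates $v_i=(-1)^i\binom{m-1}{i-1}\pi(i)$, where $\pi$ is a real polynomial of degree less than $k$. This is a rational $k$-dimensional subspace of $\{\sum v_i=0\}$, and its nonzero vectors have fewer than $k$ zero coordinates. So the nonzero vectors of $\Lambda=V\cap\mathbb Z^m$ are broad. By compactness, there is an integer $\kappa$ such that every $v\in V$ with $|v|\ge\kappa$ is broad. The set $Z$ meets $O(R^{m-1-k}q^k)$ cosets of $q\Lambda$.

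For Statement 1, take $q=(k+1)s$. We claim that the exceptional points in each coset are the vertices of their convex hull. Otherwise, Carathéodory's theorem expresses one of them as $z=\sum_j\mu_j(z+qv^j)$, with $z+qv^j\in C$, $v^j\in\Lambda\setminus\{0\}$ and $\mu_1\ge1/(k+1)$. Then
$$z-\mu_1qv^1=\mu_1z+\sum_{j>1}\mu_j(z+qv^j)\in C,$$
so $z\pm sv^1\in C$, a contradiction.

By a theorem of Andrews [2], a $k$-dimensional lattice polytope of volume $W$ has $O(W^{(k-1)/(k+1)})$ vertices. In coordinates for $q\Lambda$, our points lie in a cube of side $O(R/s)$. If their hull is lower-dimensional, we add affinely independent lattice points of that cube, which destroys no vertex. Each coset thus has $O((R/s)^{k(k-1)/(k+1)})$ exceptional points, and Statement 1 follows.

For Statement 2, take $q=(k+1)\kappa$. Given an exceptional $z$, consider the Euclidean unit vectors $e$ that point from $z$ to other exceptional points of its coset. They satisfy $z+qe\in C$. Suppose that a convex combination $\sum_j\mu_je^j$ has length at most $d/q$. We may assume $\mu_1\ge1/(k+1)$. Then $v=\mu_1qe^1$ is broad and $z+v\in C$. Also, $z-v$ is within $d$ of $\mu_1z+\sum_{j>1}\mu_j(z+qe^j)\in C$, a contradiction.

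By separation, there is a unit vector $c_z\in V$ with $c_z\cdot e>d/q$ for all these $e$. For distinct exceptional points $z,\tilde z$ in one coset, this gives $|c_z-c_{\tilde z}|>2d/q$. The unit sphere of $V$ has room for only $O(d^{-(k-1)})$ such vectors. □

**Proof of Theorem 4.1:** Suppose that (6) fails. Write
$$T=T(m,R,\varepsilon),\qquad d_0=\max\{\varepsilon,1/R\},\qquad B=R^{1/k^2}.$$
Then for some $0<\sigma<1$, and along some sequence of pairs $(R,\varepsilon)$ with $R\to\infty$,
$$d_0T\le R^{2-9/k}\qquad\text{and}\qquad d_0T\le BR^{\theta(m-k)-\sigma}.\tag{8}$$
We work along this sequence, with $R$ large. In particular, $T\le R^3$, and (5) gives $d_0\le R^{-8/k}$.

Fix steps $Q(m,R,\varepsilon)=K_0\supseteq\dots\supseteq K_T=\emptyset$. Let $f_t(x)$ be the distance from $x$ to $K_t$ in the maximum norm, so that $f_0\le d_0$ on $Z$ and $f_T=\infty$. "Almost all" will mean all but $o(R^{m-1})$ points of $Z$.

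*Part 1: Projections.* Call $z\in Z$ *good* if, whenever $f_t(z)\le1$ and $|I|=k$,
$$z_I+[-3R/B,\,3R/B]^I\subseteq\operatorname{proj}_IK_t.\tag{9}$$
We show that almost all points are good.

Fix $I$ and an index $l\notin I$, and put $\hat z=z+\varepsilon e_l\in K_0$. Call a time $t$ *marginal* for $z$ if either

* $f_t(z)\le1$ but $\hat z\notin K_t$, or
* $z_I\in\operatorname{proj}_IK_t$ but (9) fails.

For $1\le b\le R$, only $O(bR^{d-1})$ lattice points lie within distance $b$ of the boundary of a convex subset of $[-R,R]^d$. Apply this fact in the hyperplane of $K_0$ and in $\mathbb R^I$. It shows that each time is marginal for $O(R^{m-1}/B)$ points. By (8) and Markov's inequality, almost all $z$ have fewer than
$$L^*=\left\lceil R^{\theta(m-k)-\sigma/2}/d_0\right\rceil$$
marginal times.

Fix $y\in\mathbb Z^I$, and let $t^*$ be the first time at which $y\notin\operatorname{proj}_IK_t$. Let $Y$ be the set of those $z$ with $z_I=y$ that have fewer than $L^*$ marginal times and violate (9) at some time $t$ with $f_t(z)\le1$. For $z\in Y$, every time $t'<t^*$ with $\hat z\notin K_{t'}$ is marginal. Indeed, the first condition applies if $t'\le t$, and the second if $t'\ge t$. Hence the set $\operatorname{conv}\{\hat z\mid z\in Y\}$ lies in $K_{\max\{0,t^*-L^*\}}$. It also lies in the fiber $x_I=y$, so at most $L^*$ steps make it empty.

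Suppose $|Y|\ge cR^{m-k-1}$ for a fixed $c>0$. A convex set of inradius $b$ lies in a slab of width $O(b)$. Our set must therefore have inradius $\Omega(R)$ in the affine space $\{x_I=y,\ \sum x_i=\varepsilon\}$. It then contains an integer translate of $\{0\}^I\times Q(m-k,R_1,\varepsilon)$ with $R_1=\Theta(R)$. By the definition of $\theta(m-k)$,
$$L^*\ge T(m-k,R_1,\varepsilon)\ge R^{\theta(m-k)-o(1)}/d_0,$$
a contradiction. Thus $|Y|=o(R^{m-k-1})$ uniformly in $y$. Summing over the $O(R^k)$ choices of $y$ and over $I$ shows that almost all points are good.

*Part 2: Passage times.* Let $z$ be good, let $f_t(z)\le1$ and $|I|\le k$, and define $g_t$ as in Lemma 4.2. We claim that
$$f_t(x)\le g_t(x)\le Bf_t(x)\qquad\text{if }\|x_I-z_I\|\le1\text{ and }f_t(x)\le1.\tag{10}$$
Take $x+u\in K_t$ with $\|u\|=f_t(x)$, where we may assume $u\ne0$. Put $b=3R/B-1$. By (9), there is $w\in K_t$ with $w_I=x_I-bu_I/\|u\|$. The convex combination of $x+u$ and $w$ with weights in the ratio $b:\|u\|$ agrees with $x$ on $I$. Its distance from $x$ is at most $\|u\|(1+(2R+1)/b)\le B\|u\|$, which proves (10).

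If $K_{t+1}=S_i(K_t)$, then (10) with $I=\{i\}$ gives
$$f_{t+1}(z)\le Bf_t(z).\tag{11}$$

Put $d_\nu=B^{3\nu}d_0$ for $0\le\nu\le k+1$, and note that $Bd_{k+1}\to0$. For a good $z$, let $\tau_\nu$ be the last time at which $f_t(z)\le d_\nu$, and let $L_\nu(z)=\tau_\nu-\tau_{\nu-1}$. By (11), $f_{\tau_\nu}(z)>d_\nu/B$.

Let $1\le\nu\le k$, and let $v$ be broad, with $v$ integral or $s=1$. We claim that
$$f_{\tau_\nu}(z\pm sv)\le d_{\nu+1}\quad\Longrightarrow\quad L_\nu(z)\ge s^2R^{-4/k}/d_0.\tag{12}$$
Take $I=\{i\mid|v_i|<1\}$, so that $\|sv_I\|\le1$. By (10), we have $g_{\tau_\nu}(z\pm sv)\le B^4d_\nu$ and
$$g_{\tau_\nu}(z)-g_{\tau_{\nu-1}}(z)\ge d_\nu/B-Bd_{\nu-1}\ge d_\nu/(2B).$$
Lemma 4.2 gives $L_\nu(z)\ge s^2/(512B^{14}d_\nu)$. This proves (12), since $d_\nu\le R^{3/k}d_0$ and, for $k\ge15$, $512B^{14}\le R^{1/k}$.

*Part 3: The last passage is slow.* For each $t<T$, apply Statement 2 of Lemma 4.3 with $C=\{f_t\le d_k\}$ and $d=d_k\ge R^{-1+3/k}$. The total number of exceptional points is
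$$O\big(R^3\cdot R^{m-1-k}\cdot R^{(k-1)(1-3/k)}\big)=O(R^{m-2+3/k}).$$
Every other good point satisfies the hypothesis of (12) with $\nu=k$ and $s=1$. So almost all $z$ have
$$L_k(z)\ge R^{-4/k}/d_0.\tag{13}$$

*Part 4: Earlier passages are slower.* Let $1\le\nu<k$, and suppose that almost all $z$ have $L_{\nu+1}(z)\ge L$, where $L\ge R^{-4/k}/d_0$. Put
$$s=\left\lfloor\sqrt{LR^{2-2/k}/T}\right\rfloor.$$
Then $s\ge1$ by (8), and $s\le R$ because $L\le T$. Apply Statement 1 of Lemma 4.3 to $C=\{f_t\le d_{\nu+1}\}$ for each positive multiple $t\le T$ of $\lceil L\rceil$. The total number of exceptional points is
$$O\left(\frac TL\,R^{m-1}\,s^2R^{-2+2/(k+1)}\right)=O\big(R^{m-1+2/(k+1)-2/k}\big)=o(R^{m-1}).$$

For almost all $z$, one of these times $t$ lies in $(\tau_\nu,\tau_{\nu+1}]$. Hence there is a broad integral $v$ with
$$f_{\tau_\nu}(z\pm sv)\le f_t(z\pm sv)\le d_{\nu+1}.$$
By (12) and (8), almost all $z$ satisfy
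$$L_\nu(z)\ge\frac{LR^{2-6/k}}{4d_0T}\ge\frac14R^{3/k}L.$$

Starting from (13) and repeating this argument $k-1$ times, we obtain $L_1(z)\ge4^{-k}R^{3-7/k}/d_0>T$ for almost all $z$. This contradiction proves (6).

Finally, we derive the consequence. Ninety applications of (6) with $k=15$, starting from $\theta(3)\ge1$, give $\theta(1353)\ge2-9/15$, and $1353\le7\cdot15^2$. For $k\ge16$, ten applications improve the bound $2-9/(k-1)$ to $2-9/k$. They increase the dimension by $10k\le7k^2-7(k-1)^2$. □

## 5 A family of decomposable knapsacks

Fix $n\ge3$ and positive integers $p_1,\dots,p_n$ with $\gcd(p_1,\dots,p_{n-1})=1$. Consider the coefficients
$$a=pM+r,\qquad r=(0,\dots,0,1),\tag{14}$$
where $M$ is a large integer. In this section, implied constants depend on $p$.

Let $F_0\ge-1$ be the largest integer that is not a nonnegative integer combination of $p_1,\dots,p_{n-1}$. Once $a_n>F_0$, any $M$ copies of $a_n$ can be replaced by copies of the other coefficients. In a solution of $ax=a_0$, we may therefore take $x_n$ to be the least nonnegative residue of $a_0$ modulo $M$. It follows that
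$$F(a)=(M-1)a_n+MF_0\equiv-1\pmod M.$$
We can now prove the main result.

**Theorem 5.1.** *Fix $n$ and $p$ as above, and let $M$ be sufficiently large. Let $a_0\equiv-j\pmod M$ with $1\le j\le M/2$. Assume that either $M^2/5\le a_0\le M^2/4$, or $a_0=F(a)$ and $j=1$. Then $P$ is integer-infeasible, and*
$$\frac{M^{3-40/\sqrt n}}{j}\le\rho(P)=O\left(\frac{M^3}{j}\right).$$

**Proof:** Write $a_0=MN-j$. For $a_0=F(a)$, the upper bound is (2). In the other case, every $x\in P$ has $x_n\le M/4$, so
$$px=N-\frac{j+x_n}{M}\in\left[N-\frac34,\ N-\frac jM\right].$$
Hence $P$ is integer-infeasible and $\delta=\Omega(j/M)$, and (2) again gives the upper bound.

For $n<1600$, the lower bound follows from Statement 2 of Theorem 3.1. Let $n\ge1600$, and put $m=n-1$. Since $N=\Theta(M)$ and $\gcd(p_1,\dots,p_m)=1$, the equation $p_1z_1+\dots+p_mz_m=N$ has an integer solution whose coordinates are all positive and $\Theta(M)$. Put
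$$q=p_1\cdots p_m,\qquad R=\left\lfloor\min_iz_i/q\right\rfloor,\qquad\varepsilon=\frac j{qM}.$$
The affine map given by $x_i=z_i-(q/p_i)y_i$ for $i\le m$, and $x_n=0$, sends $Q(m,R,\varepsilon)$ into $P$. Moreover, $x_i$ is integral whenever $y_i$ is. The image of each iterated closure of $Q(m,R,\varepsilon)$ therefore lies in the corresponding closure of $P$. By (1), and since $\max\{\varepsilon,1/R\}=O(j/M)$,
$$\rho(P)\ge T(m,R,\varepsilon)/m\ge M^{\theta(m)-o(1)}/j,$$
uniformly in $a_0$.

Let $k\ge15$ be the largest integer with $7k^2\le m$. Then $n\le7(k+1)^2$, so $9/k<40/\sqrt n$. Theorem 4.1 completes the proof. □

## 6 Discussion of the bounds

Consider all integer-infeasible knapsacks in $n\ge3$ variables whose coefficients have gcd 1 and are at most $A$. For fixed $n$, Theorems 3.1 and 5.1 place their largest rank between $\Omega(A^{3-40/\sqrt n})$ and $2nA^3$.

For a numerical comparison with branching, take $n=10$, $M=10^4$ and $a=(M,2M,\dots,9M,M+1)$, with $a_0=F(a)=M^2-M-1$. The lower bound of [11] for integer branching is about $7.6\times10^{24}$ nodes, while (2) gives at most $9.2\times10^{13}$ rounds. A round may contain many cuts, so this is not a comparison of running times.

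The rank also distinguishes instances that the node bound does not. All right-hand sides in Theorem 5.1 are of order $M^2$, and the bound of [11] has order $M^{n-1}$ for each of them. Yet when $j=\lfloor M/2\rfloor$, the rank lies between $\Omega(M^2/\log M)$ and $O(M^2)$, whereas for $j=1$ and large $n$ it is nearly cubic. The difference comes from the face $x_n=0$, which passes within $O(j/M)$ of an $(n-2)$-dimensional lattice of integer points.

We have not optimized the constant 40. As stated, Theorem 5.1 gives a superquadratic bound only for $n>1600$, and only when $M$ is large in terms of $p$.

## 7 Conclusions and Remarks

With cuts from single-variable disjunctions, infeasibility of an integer knapsack can be proved in a number of rounds that is cubic in the coefficients and linear in the dimension. Decomposable knapsacks at their Frobenius number show that no smaller exponent works in all dimensions.

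The exact worst-case exponent for each fixed $n\ge3$ remains open, as does the smallest $n$ for which it exceeds 2. Our lower bounds concern pure cutting plane proofs. It would be interesting to know how much variable branching is needed to remove the factor $1/\delta$ in (2).

## References

[1] Karen Aardal and Arjen K. Lenstra. Hard equality constrained integer knapsacks. *Mathematics of Operations Research*, 29(3):724–738, 2004.

[2] George E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Transactions of the American Mathematical Society*, 106:270–279, 1963.

[3] Egon Balas, Sebastián Ceria, and Gérard Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming*, 58:295–324, 1993.

[4] Amitabh Basu, Michele Conforti, Marco Di Summa, and Hongyi Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023, 2020.

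[5] Alfred Brauer. On a problem of partitions. *American Journal of Mathematics*, 64:299–312, 1942.

[6] William Cook, Collette R. Coullard, and György Turán. On the complexity of cutting-plane proofs. *Discrete Applied Mathematics*, 18:25–38, 1987.

[7] Gérard Cornuéjols and Yatharth Dubey. Branch-and-bound versus lift-and-project relaxations in combinatorial optimization. arXiv:2311.00185, 2023. (A comparison of the two methods for 0–1 programs.)

[8] Travis Dillon and Narmada Varadarajan. Explicit bounds for the layer number of the grid. arXiv preprint, 2023.

[9] Sariel Har-Peled and Bernard Lidický. Peeling the grid. *SIAM Journal on Discrete Mathematics*, 27(2):650–655, 2013.

[10] Robert V. Kohn and Sylvia Serfaty. A deterministic-control-based approach to motion by curvature. *Communications on Pure and Applied Mathematics*, 59(3):344–407, 2006.

[11] Bala Krishnamoorthy. Bounds on the size of branch-and-bound proofs for integer knapsacks. *Operations Research Letters*, 36(1):19–25, 2008.

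[12] Bala Krishnamoorthy and Gábor Pataki. Column basis reduction and decomposable knapsack problems. *Discrete Optimization*, 6(3):242–270, 2009.

[13] Jonathan H. Owen and Sanjay Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming*, 89:437–448, 2001.

[14] Joel Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 23:68–74, 1977.
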